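\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\msg}[1]{\medskip\par\noindent\textbf{#1}\par\smallskip\noindent}

\title{What No Reference Can Reveal:\\ Sharp Probe Thresholds for Square Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Displacement probing represents a fine-tuned layer by its first-order and Gram responses relative to a reference. Prior work shows that each further order separates some new pair of matrices, but does not measure how much of a displacement the responses retain. We determine this for exact responses of an $n\times n$ layer, with two branches for each order $1,\dots,k$ and $\rho n$ probes per branch. For fixed $k$, the smallest possible fraction of invisible displacement directions converges to
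\[
\max\Bigl\{1-k\rho(2-\rho),\ \bigl(1-\tfrac{k(k+1)}2\rho\bigr)_+^2\Bigr\}.
\]
Almost every root and choice of probes attains the minimum, and no reference lowers it. Consequently, the four views used in practice need exactly $\lceil n/3\rceil$ probes per branch to separate all matrices near a root, although counting equations suggests about $0.293n$. This is the only order at which the count is asymptotically wrong: for every fixed $k\ge3$ the threshold is $(1-\sqrt{1-1/k})\,n+o(n)$. The matching construction turns probe design into forest packing, which we solve with explicit aperiodic tilings.
\end{abstract}

\section{Introduction}

Weight-space learning infers the attributes of a trained network from its parameters. Single-layer probing makes this affordable by keeping only the products of one weight matrix with a set of learned vectors. ProbeX \citep{probex} applies it within a \emph{Model Tree}, whose leaves are fine-tuned from a common root. MVProbe \citep{mvprobe} uses four views, $W$, $W^\top$, $WW^\top$ and $W^\top W$, each with its own probes. DSProbe and R-DSProbe \citep{dsprobe} subtract the responses of a reference, and R-DSProbe matches the accuracy of MVProbe with fewer probes.

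\citet{dsprobe} also study views of higher order. For one probe matrix of rank $r<n$ and a square layer, they prove that some pair of matrices is first separated at order $k$ for every $2\le k\le2(n-r)+1$. At their setting $n=768$, $r=128$, this runs to order $1281$. The pairs are specially constructed, so the theorem leaves a basic question open: near a typical root, how far can the number of probes be reduced, at a given order, before displacements are lost?

We answer this question for square layers and exact responses, taken before standardization and projection. There are two obstructions. The responses of each order satisfy linear relations, and a displacement is invisible if it annihilates every intermediate vector used to compute them. Both are easy to prove. Our main work is a construction showing that, to leading order in $n$, there is no other obstruction.

Our contributions are the following.
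\begin{itemize}
\item For every fixed order and every number of probes per branch, we determine the generic dimension of the invisible displacements up to $O(n^{5/3})$. The lower bound holds for every root, reference and choice of probes (Theorem~\ref{thm:dim}).
\item We show that the four views need exactly $\lceil n/3\rceil$ probes per branch to be injective near a root, and that orders up to a fixed $k\ge3$ need $(1-\sqrt{1-1/k})\,n+O(n^{5/6})$ (Theorem~\ref{thm:threshold}).
\item At $n=768$ with $128$ generic probes per branch, we show that order three loses information near every root, whereas order four distinguishes almost every matrix from all other matrices (Corollary~\ref{cor:global}).
\end{itemize}

\section{Related Work}

\subsection{Expressivity of Probing}
\citet{mvprobe} prove that Gram and transposed views separate pairs that a first-order view confuses. The closest result to ours is Theorem~2 of \citet{dsprobe}, which extends the Gram statement to all orders for a shared probe matrix. We borrow their symmetric lifting. \citet{sarangi} identify whole networks from finitely many probes. For generic MLPs with suitable activations, they show that hidden responses suffice once the number of probes exceeds the width, by solving a linear system for each layer. Our branches have fewer probes than the width, and the issue is whether equations of different degrees are independent.

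\subsection{Recovering a Matrix from Products}
\citet{halikias} and \citet{amsel} recover structured matrices from matrix--vector products, with every product observed. A higher-order probe reveals only the last product of a chain. For linear dynamics with partial observations, \citet{gong} shows that full Jacobian rank at one point gives generic local identifiability. We use the same standard principle, and our task is to construct the point. The last step of our threshold proof adapts the dichotomy between right and left queries of \citet{amsel}.

\subsection{Generic Rank and Forests}
Certifying a generic rank by assigning one coordinate to each forest of a packing is a technique from rigidity theory \citep{whiteley}. It rests on the following theorem of \citet{nashwilliams}: the edges of a finite loopless multigraph can be partitioned into $N$ forests if every nonempty vertex set $S$ spans at most $N(|S|-1)$ edges. What we add is the reduction from probing to such a packing, and the tilings that make the packing tight.

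\section{Background}

\subsection{Multi-View Probing of Order $k$}
For $W\in\R^{n\times n}$ and probes $U_{j,0},U_{j,1}\in\R^{n\times r}$, $1\le j\le k$, let
\[
B_W=\begin{bmatrix}0&W\\W^\top&0\end{bmatrix},\qquad
\bar U_j=\begin{bmatrix}U_{j,0}&0\\0&U_{j,1}\end{bmatrix},\qquad
\Phi(W)=\bigl(B_W^{\,j}\bar U_j\bigr)_{j=1}^k .
\]
We call $(j,\epsilon)$, with $\epsilon\in\Z/2$, a \emph{branch}. For $k=2$ the responses are the four views
\[
W^\top U_{1,0},\qquad WU_{1,1},\qquad WW^\top U_{2,0},\qquad W^\top WU_{2,1}.
\]
Displacement probing reads $\Phi(W)-\Phi(W_*)$ for a fixed or learned reference $W_*$. Whether two leaves have equal responses therefore does not depend on $W_*$.

\subsection{Blind Directions}
The \emph{blind space} at a root $W_0$ is the kernel of the derivative of $\Phi$ at $W_0$. Let $d_k(n,r)$ be its smallest dimension over all roots and probes. The derivative is polynomial in these data, so almost every choice attains the minimum. For such a choice, the constant rank theorem shows that the matrices near $W_0$ with the same responses form a manifold of dimension $d_k(n,r)$.

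Let $r_k(n)$ be the least $r$ for which some probes make $\Phi$ injective near some root. This is also the least $r$ with $d_k(n,r)=0$. Indeed, an injective derivative gives local injectivity. If instead $d_k(n,r)>0$, then for any probes the rank is locally constant and less than $n^2$ on a dense open set. Every nonempty open set then contains two matrices with equal responses.

\section{Motivation}

\msg{Is it enough to count equations?}
The two first-order branches return $2nr$ numbers, but both determine $U_{1,0}^\top WU_{1,1}$, so at most $r(2n-r)$ are independent. Each further order has nearly the same redundancy. With $\rho=r/n$, this suggests that nothing is lost once $k\rho(2-\rho)\ge1$. For four views of a $768\times768$ layer, the count predicts $225$ probes.

\msg{What does the count miss?}
Choose nonzero vectors $x\perp U_{1,0},U_{2,0},WU_{2,1}$ and $y\perp U_{1,1},U_{2,1},W^\top U_{2,0}$, which is possible whenever $3r<n$. Then $W+xy^\top$ has exactly the same four responses as $W$. So at least $256$ probes are needed, and equations of different orders can be dependent. An upper bound has to rule out any further dependence of this kind.

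\section{Method}

\subsection{From Probes to Forests}
At a block-diagonal root, the blind space splits over pairs of blocks. We specialize the two blocks of a pair to shift operators. An equation of order $j$ then becomes a condition on a difference $z_{p+j}-z_p$ of unknown vectors. These differences are indexed by the edges of the graph $\Gamma$ on $\{0,1,2,\dots\}$ that joins integers at distance at most $k$. We call this distance the \emph{length} of the edge, and write $\Gamma_N$ for the subgraph on $\{0,\dots,N\}$.

The probes of one block set a $\rho$-fraction of the differences to zero. Those of the other block set a $\rho$-fraction of the coordinates of every difference to zero. The equations are independent when each coordinate is constrained along a forest. Accordingly, call a weighting of the edges by numbers in $[0,1]$ \emph{sparse} if every finite nonempty vertex set $S$ spans weight at most $|S|-1$.

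\subsection{Tight Packings from Tilings}
Put $\gamma=7/2$ if $k=2$, and $\gamma=k+\sqrt{k^2-k}$ if $k\ge3$.

\begin{lemma}[Tiling]\label{lem:tiling}
For every $k\ge2$ there is a set $G$ of edges of $\Gamma$ with the following properties.
\begin{enumerate}
\item[(i)] For all $N$ and $1\le j\le k$, the set $G$ has $N/\gamma+O_k(1)$ edges of length $j$ in $\Gamma_N$.
\item[(ii)] The weighting equal to $1$ on $G$ and $1/\gamma$ elsewhere is sparse.
\end{enumerate}
\end{lemma}

For $k\ge3$ this weighting has average weight exactly one per vertex, the most that sparsity allows. Since $\gamma$ is then irrational, $G$ cannot be periodic. Appendix~\ref{app:tiling} constructs it.

\section{Results}

\subsection{Main Results}
Write $C_k=k(k+1)/2$ and $x_+=\max\{x,0\}$, and define
\[
b_k(\rho)=\max\bigl\{1-k\rho(2-\rho),\ (1-C_k\rho)_+^2\bigr\}.
\]
For $k=2$ the second term takes over at $\rho=2/7$. For $k\ge3$ we have $C_k\ge2k$, so $b_k$ is the positive part of the first term. The least zero $\rho_k$ of $b_k$ is therefore
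\[
\rho_1=1,\qquad \rho_2=\tfrac13,\qquad \rho_k=1-\sqrt{1-1/k}=1/\gamma\quad(k\ge3).
\]

\begin{theorem}[Blind dimension]\label{thm:dim}
For all $k\ge1$ and $0\le r\le n$,
\[
n^2b_k(r/n)-\lfloor k/2\rfloor r\ \le\ d_k(n,r)\ \le\ n^2b_k(r/n)+O_k(n^{5/3}).
\]
If $k\le3$ and $2kr\le n$, then $d_k(n,r)=n^2-kr(2n-r)-\lfloor k/2\rfloor r$.
\end{theorem}

\begin{theorem}[Probe threshold]\label{thm:threshold}
For every $n$, we have $r_2(n)=\lceil n/3\rceil$. For every $k\ge3$,
\[
\rho_kn-1\ <\ r_k(n)\ \le\ \min\Bigl\{\rho_kn+O_k(n^{5/6}),\ \bigl\lceil n/\lceil3k/2\rceil\bigr\rceil\Bigr\}.
\]
\end{theorem}

\begin{corollary}[Global identification]\label{cor:global}
Let $r\ge r_k(n)+1$. For almost every choice of probes and almost every $W$, no other real matrix has the same responses as $W$. The same holds for $(n,r,k)=(768,128,4)$.
\end{corollary}

The proofs are in Appendix~\ref{app:main}.

\subsection{The Model Jungle Setting}
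The ViT layers selected by \citet{dsprobe} have $n=768$ and are probed with $r=128$. Table~\ref{tab:vit} gives the exact generic blind dimensions. Their separation hierarchy continues to order $1281$. With two independently probed branches per order, almost every layer is already determined at order four.

\begin{table}[h]
\centering
\caption{Proved values and ranges for a $768\times768$ layer.}
\label{tab:vit}
\begin{tabular}{lrrc}
\toprule
Orders & $d_k(768,128)$ & Share of all directions & $r_k(768)$\\
\midrule
$k=1$ & $409{,}600$ & $69.4\%$ & $768$\\
$k=2$ (DSProbe) & $229{,}248$ & $38.9\%$ & $256$\\
$k=3$ & $49{,}024$ & $8.3\%$ & $141$--$154$\\
$k=4$ & $0$ & $0\%$ & $103$--$128$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

Theorem~\ref{thm:dim} measures what higher orders contribute at a fixed budget. If $\beta n$ probes, with $\beta\le1$, are divided equally among the $2k$ branches, the visible fraction of directions tends to $\beta-\beta^2/(4k)$. Passing from four views to any higher order thus gains less than $\beta^2/8$, which is $1/18$ at the budget of DSProbe. A single first-order branch holding all the probes already sees the fraction $\beta$. So the four views outperform that baseline in the experiments of \citet{dsprobe} while retaining fewer directions than it generically does. This supports their view that expressivity does not explain the value of the Gram.

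The thresholds also bear on capacity-matched ablations. At $n=768$, eight branches of $128$ probes are generically locally injective if they use orders one to four. The same is true if they use each of the four views twice, because $256=n/3$. A difference in accuracy between these two designs cannot be attributed to the generic number of visible directions.

\section{Conclusion}

We determined, to leading order, how many displacement directions multi-view probing can retain in a square layer. Counting equations gives the right asymptotic threshold at every order except the second, where the threshold is exactly $\lceil n/3\rceil$.

The results have limits. The upper bounds concern exact responses and give no control of conditioning. The lower bounds concern all displacements near a root, and a particular attribute may be predictable from far fewer probes. Rectangular layers, and the exact value of $r_k(n)$ for $k\ge3$, remain open.

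\section*{AI Use Statement}
The results and text were produced by a language model. No step relies on a computer search, and the proofs have not been machine-verified.

\appendix

\section{Proofs of the Main Results}\label{app:main}

Implied constants depend only on $k$. Clearly $d_1(n,r)=(n-r)^2$, so we assume $k\ge2$ in the constructions. We prove sufficiency first, using Lemma~\ref{lem:tiling}, and then necessity.

\subsection{Preliminaries}

A \emph{system} $M$ of size $s$ consists of a space $V=V^0\oplus V^1$ with $V^\epsilon\cong\C^s$, an operator $B=\left[\begin{smallmatrix}0&X\\Y&0\end{smallmatrix}\right]$, and a list of probes in $V^\epsilon$ for each branch $(j,\epsilon)$. Vectors in $V^\epsilon$ have \emph{parity} $\epsilon$. A \emph{layer} is a system with real data and $Y=X^\top$.

Let $M,M'$ be systems. A bilinear form $E$ on $V\times V'$ is \emph{odd} if it vanishes on pairs of equal parity. Set
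\[
D_jE(v,v')=\sum_{a=0}^{j-1}E\bigl(B^av,\ B'^{\,j-1-a}v'\bigr).
\]
Let $K(M,M')$ be the space of odd forms such that, for each $j$, $D_jE(v,v')=0$ whenever $v$ or $v'$ is a probe of order $j$. In a direct sum of systems we take the union of the probe lists. Then $K$ is additive in each argument.

\begin{lemma}[Splitting]\label{lem:split}
The blind dimension of a direct sum of layers $M_i$ is the sum of their blind dimensions plus $\sum_{i<i'}\dim K(M_i,M_{i'})$.
\end{lemma}

\begin{proof}
The derivative of $B_W^j$ in direction $\Delta$ is $\sum_aB_W^aB_\Delta B_W^{j-1-a}$. The matrices $B_\Delta$ are exactly the symmetric odd forms, and $B_W$ is symmetric. So the complexified blind space of a layer $M$ consists of the symmetric forms in $K(M,M)$. A symmetric form on a direct sum is specified freely by symmetric diagonal blocks and arbitrary blocks above the diagonal. The conditions apply to each block separately.
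\end{proof}

\begin{lemma}[Specialization]\label{lem:special}
Fix the sizes and probe counts of $M$ and $M'$. The minimum of $\dim K(M,M')$ over all systems is attained by almost every pair of layers.
\end{lemma}

\begin{proof}
The space $K$ is the kernel of a matrix that is polynomial in the data. The minimum is thus attained on a nonempty Zariski-open set, and hence at a pair for which $XY$ and $X'Y'$ each have distinct nonzero eigenvalues. Let $XYv_i=\lambda_i^2v_i$. In the bases $(v_i)$ of $V^0$ and $(Yv_i/\lambda_i)$ of $V^1$, we have $X=Y=\operatorname{diag}(\lambda_i)$. Treat $M'$ likewise. A change of bases preserves $\dim K$. So some minor certifying the minimum is a nonzero polynomial on the linear space $\{Y=X^\top,\ Y'=X'^\top\}$, and it is nonzero at almost every real point of that space.
\end{proof}

\subsection{Sufficiency}

We prove the asymptotic upper bound of Theorem~\ref{thm:dim}. Let $\rho=\min\{r/n,\rho_k\}$ and $b=b_k(\rho)=b_k(r/n)$. Call an edge \emph{heavy} if its weight exceeds $\rho$, and \emph{light} otherwise. Let $N$ be even.

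\paragraph{Step 1: Choose the weights.}
We claim that $\Gamma_N$ has a sparse weighting $w$ with at most $\rho N$ heavy edges of each length and total weight at least $(1-b)N-O(1)$.

If $\rho\le1/\gamma$, give weight $1$ to $\lfloor\rho N\rfloor$ edges of $G\cap\Gamma_N$ of each length, or to all of them if there are fewer. Give every other edge weight $\rho$. By Lemma~\ref{lem:tiling} this weighting is sparse, and its total is $k\rho(2-\rho)N-O(1)$.

The remaining case is $k=2$ and $2/7<\rho\le1/3$. A \emph{cell} is a translate of $\{0,\dots,6\}$, with weight $1$ on the path $0,1,3,5,6$ and weight $2/7$ on its other seven edges. This path is induced, and contracting it leaves a triangle with weights $6/7,6/7,2/7$. So a cell is sparse and has weight $6$.

Place $a=\lfloor\rho N/2\rfloor$ cells in a row; if $a=0$, take $w=0$. At $g=\min\{\lfloor(1-3\rho)N\rfloor,a-1\}$ of the joints, let the two cells be adjacent and disjoint, and give the three edges between them weight $\rho$. At the other joints, let the cells share an end vertex. All remaining edges get weight $0$. The row fits because $6a+g\le N$. It is sparse, because gluing at one vertex and joining by total weight at most $1$ both preserve sparsity. It has $2a\le\rho N$ heavy edges of each length. Since $1-3\rho\le\rho/2$, we have $g=(1-3\rho)N-O(1)$. The total weight is $6a+3\rho g=(1-(1-3\rho)^2)N-O(1)$, as claimed.

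\paragraph{Step 2: Pack forests.}
Replace each edge $e$ by $\lfloor Nw_e\rfloor$ parallel copies. By the theorem of Nash-Williams, the copies split into forests $F_1,\dots,F_N$, and
\[
\sum_c|F_c|\ge(1-b)N^2-O(N).
\]
Each light edge lies in at most $t=\lfloor\rho N\rfloor$ of these forests.

\paragraph{Step 3: Build two systems.}
Let $P$ have basis $e_0,\dots,e_{N-1}$, where $e_p$ has the parity of $p$. Its operator sends $e_p$ to $e_{p+1}$, with $e_N=0$. Its probes of order $j$ are the $e_p$ for which $\{p,p+j\}$ is heavy. Let $\bar P$ be $P$ with the parities exchanged, and let $L$ be the sum of $N/2$ copies of $P\oplus\bar P$.

Let $R$ have space $\bigoplus_{q\in\Z/N}R_q$, where $R_q=\C^N$ has the parity of $q$. Its operator maps $R_q$ to $R_{q+1}$ by the identity. It has $t$ probes of each order in each $R_q$, to be chosen below. Both $L$ and $R$ have size $s=N^2/2$ and at most $\rho s$ probes per branch.

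\paragraph{Step 4: Bound the kernel.}
The space $K(P,R)\oplus K(\bar P,R)$ consists of all bilinear forms on $P\times R$ that satisfy the probe conditions. For $\sigma\in\Z/N$, let $f_p\in(\C^N)^*$ be the restriction of $E(e_p,\cdot)$ to $R_{\sigma-p}$. Put $z_p=f_0+\dots+f_{p-1}$ for $0\le p\le N$. The conditions do not couple different values of $\sigma$. For an edge $\{p,p+j\}$ of $\Gamma_N$,
\[
D_jE(e_p,\cdot)\big|_{R_q}=z_{p+j}-z_p,\qquad q=\sigma-p-j+1 .
\]
If the edge is heavy, this difference must vanish. If it is light, the difference must annihilate the $t$ probes of order $j$ in $R_q$.

For fixed $\sigma$, distinct edges give distinct pairs $(j,q)$. We may therefore choose the probes belonging to a light edge to include the $c$-th coordinate vector whenever the edge lies in $F_c$. The $c$-th coordinate of $z$ is then constant along every edge of $F_c$. These are $\sum_c|F_c|$ independent equations in $N^2$ unknowns, leaving dimension at most $bN^2+O(N)$.

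This bound holds on a nonempty Zariski-open set of probes for $R$. Generic probes therefore satisfy it for all $N$ values of $\sigma$ at once, and
\begin{equation}\label{eq:cross}
\dim K(L,R)\le\tfrac N2\cdot N\cdot\bigl(bN^2+O(N)\bigr)=2s^2\bigl(b+O(1/N)\bigr).
\end{equation}

\paragraph{Step 5: Assemble a layer.}
Take $\lfloor n/s\rfloor$ generic layers of size $s$, each with $\lfloor\rho s\rfloor$ probes per branch. Add a layer of size less than $s$, without probes, to reach size $n$. The sum has at most $r$ probes per branch. Extra probes can only shrink a kernel, so by Lemma~\ref{lem:special} every pair of full blocks obeys the bound \eqref{eq:cross}. Lemma~\ref{lem:split} gives
\[
d_k(n,r)\le n^2b+O(n^2/N+nN^2).
\]
Taking $N=\Theta(n^{1/3})$ proves the bound. \qed

\subsection{Necessity}

Fix any root $W$ and any probes. For odd $j$, the derivative of the two responses has the form $(A^\top U_{j,0},AU_{j,1})$ for an $n\times n$ matrix $A$. As a function of $A$, this has rank at most $n^2-(n-r)^2$. For even $j$, each of the two derivatives has the form $AU_{j,\epsilon}$ with $A$ symmetric, and has rank at most $\binom{n+1}2-\binom{n-r+1}2$. Summing over the orders,
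\begin{equation}\label{eq:count}
d_k(n,r)\ge n^2-kr(2n-r)-\lfloor k/2\rfloor r .
\end{equation}

Next, the columns of $B_W^a\bar U_j$, for $0\le a<j\le k$, span at most $C_kr$ dimensions in each parity. The matrices $\Delta$ for which $B_\Delta$ annihilates these columns form a space of dimension at least $(n-C_kr)_+^2$. For such $\Delta$, induction on $a$ gives $B_{W+\Delta}^a\bar U_j=B_W^a\bar U_j$ for all $a\le j$. Thus $\Phi$ is constant along this space, and
\begin{equation}\label{eq:krylov}
d_k(n,r)\ge(n-C_kr)_+^2 .
\end{equation}

Together, \eqref{eq:count} and \eqref{eq:krylov} prove the lower bound of Theorem~\ref{thm:dim}. Inequality \eqref{eq:krylov} gives $r_2(n)\ge\lceil n/3\rceil$. If $k\ge3$ and $r+1\le\rho_kn$, then $r+1\le n/2$ and
\[
kr(2n-r)+\lfloor k/2\rfloor r<k(r+1)(2n-r-1)\le n^2 .
\]
So \eqref{eq:count} gives $r_k(n)>\rho_kn-1$. It also gives the values $141$ and $103$ in Table~\ref{tab:vit}. \qed

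\subsection{Removing the Remaining Directions}

\begin{lemma}\label{lem:clean}
Let $\mathcal K$ be a space of real matrices of dimension $d$. There are $U,U'$, each with at most $\sqrt d+1$ columns, such that no nonzero $\Delta\in\mathcal K$ satisfies both $\Delta U=0$ and $\Delta^\top U'=0$.
\end{lemma}

\begin{proof}
Choose $u$ maximizing $a=\dim\mathcal Ku$. We use a standard fact about locally dependent operators \citep[cf.][]{bresar}: if $\Delta\in\mathcal K$ and $\Delta u=0$, then the range of $\Delta$ lies in $\mathcal Ku$. To see this, suppose $\Delta v\notin\mathcal Ku$. For small $\varepsilon\ne0$, the space $\mathcal K(u+\varepsilon v)$ contains $\Delta v$ and vectors close to a basis of $\mathcal Ku$, which contradicts maximality.

Add $u$ to $U$. If $a\le\sqrt d$, take a basis of $\mathcal Ku$ as $U'$ and stop. Otherwise, repeat with the subspace that annihilates $u$, keeping the threshold $\sqrt d$. Each repetition lowers the dimension by more than $\sqrt d$, so there are at most $\sqrt d$ repetitions.
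\end{proof}

At $r=\lceil\rho_kn\rceil$, Theorem~\ref{thm:dim} gives a blind space of dimension $O(n^{5/3})$. Adding the first-order probes of Lemma~\ref{lem:clean} proves $r_k(n)\le\rho_kn+O(n^{5/6})$.

\subsection{Exact Bounds}

We now allow unequal probe counts $\mathbf r=(r_\alpha)$, and write $d(n;\mathbf r)$ for the smallest blind dimension. Group the branches into \emph{classes}: each branch of odd order is a class by itself, and the branches of even order with a given $\epsilon$ form one class. For $\alpha=(j,\epsilon)$, let $I(\alpha)$ be the class of $(j,\epsilon+j)$.

\begin{lemma}[Peeling]\label{lem:peel}
If $\mathbf r'$ arises from $\mathbf r$ by deleting one probe from branch $\alpha$, then
\[
d(n;\mathbf r)\le d(n-1;\mathbf r')+\Bigl(n-1-\sum_{\alpha'\notin I(\alpha)}r'_{\alpha'}\Bigr)_+ .
\]
\end{lemma}

\begin{proof}
Let $M$ be the layer $W=[1]$, with basis $e_0,e_1$ and the single probe $e_\epsilon$ in branch $\alpha=(j,\epsilon)$. Its blind space is zero. By Lemmas~\ref{lem:split} and~\ref{lem:special}, it suffices to bound $\dim K(M,M')$ by the last term for one system $M'$ of size $n-1$ with counts $\mathbf r'$. Take $X'$ and $Y'$ to be half the identity.

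An odd form $E$ corresponds bijectively to the functional $x=E(e_0+e_1,\cdot)$ on $V'$. Let $h_i(\lambda)=1+\lambda+\dots+\lambda^{i-1}$, and let $v'$ have parity $\epsilon'$. Then $D_iE(e_\nu,v')$ equals $x(h_i(B')v')$ if $\epsilon'\equiv\nu+i$, and is zero otherwise. So $x$ must annihilate the subspace $h_j(B')V'^{\,\epsilon+j}$, as well as $h_i(B')u$ for each probe $u$ of $M'$ of order $i$.

Write $V'=\C^2\otimes\C^{n-1}$. Then $h_i(B')V'^{\,\nu}=\ell_{i,\nu}\otimes\C^{n-1}$, where the line $\ell_{i,\nu}$ is spanned by
\[
\frac{3(1-2^{-i})}{1-(-2)^{-i}}\,(e_0+e_1)+(-1)^\nu(e_0-e_1).
\]
The first coefficient equals $3$ for even $i$. Over odd $i$ it is positive, strictly increasing and less than $3$. Hence two branches give the same line exactly when they lie in the same class.

Thus $x$ is a functional on the quotient $V'/(\ell_{j,\epsilon+j}\otimes\C^{n-1})$, which has dimension $n-1$. For every branch $(i,\nu)\notin I(\alpha)$, the operator $h_i(B')$ maps $V'^{\,\nu}$ onto this quotient. Each probe in such a branch can therefore impose any one linear equation on $x$.
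\end{proof}

Let $\tau=\sum_\alpha r_\alpha-n\ge0$. We claim that
\begin{equation}\label{eq:criterion}
d(n;\mathbf r)=0\quad\text{if each odd class has at most $\tau$ probes and each even class at most $\tau+1$.}
\end{equation}
Delete any probe and lower $n$ by one. This preserves $\tau$ and the hypothesis. After the deletion, $I(\alpha)$ has at most $\tau$ probes, since $\alpha\in I(\alpha)$ when its order is even. The last term in Lemma~\ref{lem:peel} is therefore zero, and induction on $n$ proves \eqref{eq:criterion}.

For equal counts, \eqref{eq:criterion} applies when $2kr-n\ge\lfloor k/2\rfloor r$, that is, when $\lceil3k/2\rceil r\ge n$. For $k=2$ this reads $3r\ge n$. This completes the proof of Theorem~\ref{thm:threshold}.

Now let $k\le3$ and $2kr\le n$, so that every class is a single branch. Peel off all $2kr$ probes. Each step costs $n-2kr$ plus the number of probes remaining in $I(\alpha)$. The latter numbers add up to $r^2$ for each odd order and $r(r-1)$ for each even order. The final layer has no probes and costs $(n-2kr)^2$. The total is $n^2-2knr+kr^2-\lfloor k/2\rfloor r$, which matches \eqref{eq:count}. This completes the proof of Theorem~\ref{thm:dim}. \qed

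\subsection{Global Identification}

To prove Corollary~\ref{cor:global}, set aside one first-order probe $u$. The remaining counts have blind dimension zero. In the first case this follows from the definition of $r_k(n)$. For $(768,128,4)$ it follows from \eqref{eq:criterion}, with $\tau=255$ and even classes of size $256$.

Fix the remaining probes generically, and let $\Phi$ be their response map. The set $Z$ where its derivative is not injective is a proper algebraic subset. So $\Phi(Z)$ is semialgebraic of dimension less than $n^2$. Since $\Phi$ is locally injective off $Z$, the set $\Phi^{-1}(\Phi(Z))$ also has dimension less than $n^2$. For $W$ outside this set, the fibre through $W$ is a discrete real algebraic set, and hence finite. Almost every $u$ separates $W$ from the other points of the fibre. Fubini's theorem finishes the proof. \qed

\section{Proof of the Tiling Lemma}\label{app:tiling}

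\subsection{Preliminaries}

A \emph{piece} is a finite set that induces a path in $\Gamma$, so that consecutive elements differ by at most $k$ and all other pairs by more than $k$. A \emph{tile} is an interval partitioned into pieces. We cover $\{0,1,\dots\}$ by consecutive disjoint tiles, and let $G$ consist of the edges inside pieces.

For a union $S$ of $c$ pieces, let $e(S)$ count the edges between different pieces of $S$, and put
\[
\xi(S)=e(S)-\gamma c .
\]
Adding a vertex that is joined to a set by an edge of $G$ does not decrease the set's weight minus its size. For a union of pieces, this difference is $\xi(S)/\gamma$. Property (ii) is therefore equivalent to
\begin{equation}\label{eq:xi}
\xi(S)\le-\gamma\qquad\text{for every finite nonempty union $S$ of pieces.}
\end{equation}

For $k=2$, repeat the tile $\{0,1,3,5,6\},\{2\},\{4\}$. This is the sparse cell of Step~1, and it has two edges of $G$ of each length. Consecutive tiles are joined by weight $6/7$, so both properties hold.

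For $k\ge3$, put $\delta=\gamma+1-2k\in(0,\frac12)$ and $\Lambda=2\gamma-1$. The equation $\gamma^2-2k\gamma+k=0$ gives
\[
\delta\Lambda=\gamma-1,\qquad \gamma^2=k\Lambda,\qquad \frac{\gamma-k}{\gamma-1}=\frac k\gamma .
\]
Let $T_l$ be the tile on $2l$ vertices with pieces $\{a,a+l\}$, $0\le a<l$.

\subsection{Orders Four and Higher}

We use only pairs and triples. We arrange that the $i$-th triple, for $i=0,1,\dots$, starts at a vertex
\begin{equation}\label{eq:spacing}
x_i\in[i\Lambda,\ i\Lambda+\omega),\qquad \omega=2\text{ if }k=4,\qquad\omega=2k\text{ if }k\ge5 .
\end{equation}

\paragraph{Step 1: The tiling for $k=4$.}
Let $H$ be the tile $\{0,1,5\},\{2,4\},\{3,6\}$, and let $F$ be the tile $\{0,4\},\{1,3\},\{2,5\}$. The concatenations $HFT_1$, $HF$ and $HT_1T_1T_1$ have $15$, $13$ and $13$ vertices. Their edge counts by length are $(2,2,2,2)$, $(1,2,2,2)$ and $(4,1,1,1)$.

Since $13<\Lambda<15$, we can maintain \eqref{eq:spacing} by choosing a block of $13$ or $15$ vertices at each step. For the blocks of $13$, cycle through three copies of $HF$ and one of $HT_1T_1T_1$. The four lengths then occur equally often, up to $O(1)$. In total, $G$ has $(N+N/\Lambda)/2+O(1)=kN/\gamma+O(1)$ edges in $\Gamma_N$, which proves (i).

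\paragraph{Step 2: The tiling for $k\ge5$.}
For $k/2<j\le k$, form a \emph{head} $H_j$ by shifting $T_j$ one step to the right and adding the vertex $0$ to the pair $\{k+1-j,k+1\}$. The head has $u_j$ edges of length $j$, where $u_j=j+1$ if $2j=k+1$ and $u_j=j$ otherwise. In the latter case it has one more edge, of length at most $k/2$. With $h=\lceil k/2\rceil$,
\[
\sum_j\frac1{u_j}\ge\sum_{i=h+1}^{2h}\frac1i\ge\frac7{12}.
\]
Use the heads with frequencies proportional to $1/u_j$. The average number $a_l$ of edges of length $l$ in a head is then at most $12/7<\gamma/k$. Set $f_l=(\gamma/k-a_l)/l>0$. An average head, together with $f_l$ copies of each \emph{filler} $T_l$ for $1\le l\le k$, has $\gamma/k$ edges of each length. It therefore has $2\gamma-1=\Lambda$ vertices.

Fix a sequence of heads with the stated frequencies, and a sequence of fillers with frequencies proportional to $f_l$. Choose them so that the counts in every prefix are within $O(1)$ of their quotas, for instance by always taking the type furthest behind. For $i=0,1,\dots$, lay fillers until the next free vertex is at least $i\Lambda$, and then lay the $i$-th head.

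Fillers have at most $2k$ vertices and heads at most $2k+1<\Lambda$, so \eqref{eq:spacing} holds by induction. Thus $\Gamma_N$ contains $N/\Lambda+O(1)$ heads. Counting the remaining vertices, it contains $f_lN/\Lambda+O(1)$ copies of $T_l$. Each length occurs $\gamma N/(k\Lambda)+O(1)=N/\gamma+O(1)$ times, which proves (i).

\paragraph{Step 3: Count the edges spanned by a set.}
Let $S=\{s_1<\dots<s_m\}$, where $m\ge k+1$ and $s_{i+1}-s_i\le k$. Let $h$ now be the number of integers in $[s_1,s_m]$ missing from $S$. The set spans $km-C_k-Q$ edges, where $Q$ counts the nonadjacent pairs $s_i,s_{i'}$ with $0<i'-i\le k$. We claim that $Q\ge h/4$.

First let $m=k+1$, so that $s_m-s_1=k+h$. An element adjacent to all the others lies in $[s_m-k,s_1+k]$, which contains $(k+1-h)_+$ integers. Hence $Q\ge\min\{h,k+1\}/2$, which suffices when $h\le2k$. Also, each $v\in S$ has at least
\[
\frac{s_m-v-k}k+\frac{v-s_1-k}k=\frac{h-k}k
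\]
nonneighbours in $S$. For $h\ge2k$ this gives $Q\ge(h-k)/2\ge h/4$. Finally, appending an element after $g$ missing integers raises $Q$ by at least $g$. The claim follows by induction on $m$.

\paragraph{Step 4: Verify sparsity.}
Let $S$ be a union of $c$ pieces, with $m$ vertices and $p$ triples. If $m\le k$, then $m\le3c$ gives
\[
e(S)\le\frac{m^2(c-1)}{2c}\le\frac{3k}2(c-1)\le\gamma(c-1),
\]
which is \eqref{eq:xi}. If two consecutive elements of $S$ differ by more than $k$, then $\xi$ is additive over the two sides, and we treat them separately. We may therefore assume that Step~3 applies.

There are $c=(m-p)/2$ pieces, containing $(m+p)/2$ edges. Using $Q\ge h/4\ge\delta h/2$,
\[
\xi(S)=\frac{\gamma-1}2\,p-\frac\delta2\,m-C_k-Q\le\frac\delta2\bigl(\Lambda p-(m+h)\bigr)-C_k .
\]
If $p=0$, this is at most $-C_k\le-\gamma$. Otherwise, the ends of a triple differ by at least $k+1$, so \eqref{eq:spacing} gives $m+h\ge(p-1)\Lambda-\omega+k+2$. Hence
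\[
\xi(S)\le\frac{\gamma-1}2+\frac\delta2(\omega-k-2)-C_k .
\]
For $k=4$, where $\gamma=4+2\sqrt3$, the right side is less than $-7.6<-\gamma$. For $k\ge5$, the bounds $\gamma<2k-\frac12$ and $\delta<\frac12$ give $\xi(S)+\gamma<(13k-7)/4-C_k<0$. This proves \eqref{eq:xi}.

\subsection{Order Three}

Here $\gamma=3+\sqrt6$ and $\delta=\gamma-5\approx0.449$. Put $\eta=11-2\gamma\approx0.101$, so that $\delta+\eta=6-\gamma$. We use $T_1$ and the four tiles of Table~\ref{tab:tiles}.

\begin{table}[h]
\centering
\caption{Tiles for $k=3$. The last column counts the edges between pairs of pieces, in the lexicographic order $12,13,\dots$ of the pairs.}
\label{tab:tiles}
\begin{tabular}{llcl}
\toprule
Tile & Pieces & Edges of $G$ by length & Edges between pieces\\
\midrule
$A_1$ & $\{0,3,5,8\},\{1,2\},\{6,7\},\{4\}$ & $(2,1,2)$ & $5,5,2,0,2,2$\\
$A_2$ & $\{1,3,5,8\},\{0,2\},\{6,7\},\{4\}$ & $(1,3,1)$ & $5,5,3,0,1,2$\\
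$A_3$ & $\{0,3,5\},\{1,2\},\{4,7\},\{6,8\}$ & $(1,2,2)$ & $5,3,3,2,0,3$\\
$J$ & $\{0,3,5,7,10\},\{1,2\},\{8,9\},\{4\},\{6\}$ & $(2,2,2)$ & $5,5,3,3,0,2,0,0,2,1$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Step 1: Sets inside one tile.}
By the table, two pieces of a tile have at most $5$ edges between them, three have at most $10$, and four pieces of $J$ have at most $15$. Moreover, $\xi(A_i)=16-4\gamma$ and $\xi(J)=21-5\gamma$. Since $16/3<\gamma<11/2$, inequality \eqref{eq:xi} holds inside each tile. The same counts give the following comparisons.
\begin{itemize}
\item A union of at least two pieces of $A_i$ has $\xi\le\xi(A_i)$.
\item A union of at least three pieces of $J$ has $\xi\le\xi(J)$.
\item A union of two pieces of $J$ has $\xi\le5-2\gamma=\xi(J)+\delta-\eta$.
\end{itemize}

\paragraph{Step 2: Order the tiles.}
We keep a height $y$, initially $0$. A tile with $m$ vertices, $g$ edges of $G$ and $c$ pieces changes $y$ by $3m-g-\gamma c$. This change is $2\eta$ for $A_i$, $2\eta-\delta$ for $J$, and $-\delta$ for $T_1$. At height $y$, lay
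\[
\text{some }A_i\ \text{ if }y<\delta-\eta,\qquad J\ \text{ if }\delta-\eta\le y<\delta,\qquad T_1\ \text{ if }y\ge\delta .
\]
The height stays in $[0,\delta+\eta)$. After $J$ or $T_1$ it is below $2\eta$, so every $T_1$ follows some $A_i$. When some $A_i$ is called for, use $A_3$ if the next tile will be $T_1$, and otherwise cycle through $A_1,A_1,A_2$.

Each of the groups $A_3T_1$, $J$ and $A_1A_1A_2$ uses the three lengths equally often. If $G$ has $g$ edges in $\Gamma_N$, the bounded height gives $3N-g-\gamma(N-g)=O(1)$. So $g=3N/\gamma+O(1)$, which proves (i).

\paragraph{Step 3: Verify sparsity.}
Suppose $S$ violates \eqref{eq:xi} with as few pieces as possible. By Step~1 it meets at least two tiles. Consider a tile boundary with elements of $S$ on both sides. Both parts satisfy \eqref{eq:xi}, so more than $\gamma>5$ edges of $S$ cross the boundary. Only six edges of $\Gamma$ cross it, and therefore $S$ contains the three nearest vertices on each side.

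It follows that $S$ meets a run of consecutive tiles. Neither end tile is $T_1$, and every interior $T_1$ lies in $S$. From each other tile of the run, $S$ contains three consecutive vertices, and hence at least two pieces. From each interior $J$ it contains at least three pieces.

Let $y$ and $y'$ be the heights before and after the run. An interval of $m\ge3$ vertices spans $3m-6$ edges, so the whole run has $\xi=y'-y-6$. Comparing $S$ with the run tile by tile, and noting that $S$ has no more edges between tiles than the run does, we obtain
\[
\xi(S)\le\bigl(y'+(\delta-\eta)\mathbf 1_{\text{last tile is }J}\bigr)-\bigl(y-(\delta-\eta)\mathbf 1_{\text{first tile is }J}\bigr)-6 .
\]
The first bracket is less than $\delta+\eta$, because the height after $J$ is less than $2\eta$. The second is nonnegative, because $J$ is laid only at heights at least $\delta-\eta$. Thus $\xi(S)<\delta+\eta-6=-\gamma$, a contradiction. This completes the proof of Lemma~\ref{lem:tiling}. \qed

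\end{document}
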